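# Estimating a Time-varying Characteristic-based Factor Model without Observing the Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the characteristics in a time-varying characteristic-based factor model have to be observed. The loadings of $N$ assets over $T$ dates are smooth additive functions of a known number of hidden characteristics. The functions change over time, and the characteristics move by at most $v$ per date. We assume a characteristic density bounded above and below, serially independent sub-Gaussian errors, and an injectivity and curvature condition on the loading functions over a window of order $\min(T,v^{-2/3})$. Time variation allows this condition to hold with a single factor. A polynomial-time estimator then recovers the assets' current percentiles in each characteristic, up to order and orientation, with root mean square error of order $\delta\asymp N^{-1/2}+T^{-1/2}+v^{1/3}$. This rate is minimax optimal. If the factors are pervasive and the loading functions move by at most $w$ per date, with $w=o(\delta)$ and $w=O(N\delta^4)$, local projected PCA on the recovered characteristics estimates the current loading space at the same rate.

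## 1. Introduction

Factor models make a large covariance matrix estimable by reducing most of it to a few loadings per asset. When the loadings change over time, only recent returns are informative about them, and faster change means noisier estimates. Jung (2019) proposes a remedy. He models the loadings as time-varying additive functions of slowly moving characteristics, and projects recent returns on those characteristics before extracting principal components. He argues that this local projected PCA (local PPCA) helps most when the loadings change rapidly, provided that the characteristics which really explain them are available.

That proviso is demanding. In Jung's empirical study the projection hurts in the stable period, which he attributes to loadings that the chosen characteristics fail to explain. We therefore ask whether the right characteristics can be obtained from the returns themselves.

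With constant loadings and as many characteristics as factors, the question is empty, since the loadings can serve as their own characteristics. Time variation changes this. The same few numbers per asset must now explain a whole path of loadings additively, and this restriction can determine them.

Under the assumptions of Section 4, we prove three results.

1. The hidden characteristics can be estimated in polynomial time at the rate $N^{-1/2}+n^{-1/2}$, where $n$ is the length of a window over which they move by $O(n^{-1/2})$. They may be mutually dependent, and the loading functions are nonparametric (Theorem 4.1).
2. Using the estimates in local PPCA adds only $n^{-1/2}$ to our error bound for observed characteristics. This cost depends on the speed of the characteristics rather than the speed of the loadings (Theorem 4.2).
3. For the longest admissible window, the first rate cannot be improved, and the term $n^{-1/2}$ in the second cannot be avoided (Theorem 4.3).

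The related literature has two parts. With observed characteristics, Connor and Linton (2007), Connor, Hagmann and Linton (2012) and Fan, Liao and Wang (2016) study constant loadings, while Jung (2019) and Chen, Roussanov and Wang (2021) allow time variation. Su and Wang (2017) develop local PCA, which uses no characteristics.

With latent variables, Feng (2023) estimates the common component of a general nonlinear factor model at nonparametric rates. The latent variables are not separately recoverable in that model. Bodelet et al. (2020) study an additive latent variable model by constrained least squares with a quantile approximation of the latent variables, an idea related to our ranking step. Lachapelle et al. (2023), building on Hyvärinen, Sasaki and Turner (2019), identify the inputs of an additive map from noiseless population data. For scalar inputs our curvature condition is weaker than theirs. Uniqueness of additive representations is also the classical subject of translation manifolds (Little, 1983). We know of no earlier result that attains, for latent additive coordinates, the rate that Bai and Ng (2002) obtain for linear factor models, with no logarithm and no nonparametric term.

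Section 2 presents the model, Section 3 the estimators, and Section 4 the assumptions and theorems. Section 5 concludes. All remaining proofs are in the appendices.

We write $\|\cdot\|$ for Euclidean, Hilbert and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm. Primes denote transposes and dots denote derivatives. Let $Q=[0,1]^d$. For maps on $Q$, $\|\cdot\|_Q$ is the Lebesgue $L^2$ norm, $\|\cdot\|_\infty$ is the supremum norm, and $\|\eta\|_{C^1}=\|\eta\|_\infty+\sup_x\|D\eta(x)\|_2$. For an array $a=(a_i)_{i\le N}$, put $\|a\|_N^2=N^{-1}\sum_i\|a_i\|^2$. The positive constants $c,C$ may change between lines, and "w.p.a.1" means with probability approaching one.

## 2. The Model

### 2.1. Time-varying Factor Model with Hidden Characteristics

For $i\le N$ and $t\le T$, let

$$
y_{it}=g_t(X_{it})'f_t+u_{it},\qquad g_t(x)=\sum_{l=1}^d g_{lt}(x_l)\in\mathbb R^R. \tag{2.1}
$$

This is Jung's additive specification with the time index of the loadings shifted by one. Only $y_{it}$ is observed. The integers $R\ge1$ and $d\ge2$ are fixed and known. All other objects may depend on $(N,T)$.

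The targets are the current characteristics $X_i=X_{iT}$ and the column space of the matrix $G$ with rows $g_T(X_i)'$. A monotone transformation of a characteristic can be absorbed in $g_{lt}$. We therefore measure current characteristics by their population percentiles, so that each coordinate of $X_i$ is uniform on $[0,1]$.

Returns cannot reveal the order or orientation of the characteristics. Our loss is

$$
\ell(\widehat X,X)=\min_\sigma\|\widehat X-\sigma X\|_N,
$$

where $\sigma$ ranges over the $2^dd!$ symmetries of $Q$ and acts identically on all assets.

### 2.2. Loading Paths

Over a window of dates, each $x\in Q$ produces a path of loadings. We regard this path as a point $\gamma(x)=\sum_l\gamma_l(x_l)$ of a separable Hilbert space $H$. Assumption 4.4 makes this precise.

For a differentiable map $\psi$, let $\Pi_x^\psi$ be the projection on the orthogonal complement of the range of $D\psi(x)$. Put $\nu_l(x)=\Pi_x^\gamma\ddot\gamma_l(x_l)$, and let $x_{-l}$ collect the coordinates other than $x_l$.

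**Definition 2.1.** An additive $C^3$ map $\gamma:Q\to H$ is *regular* if

(i) $\gamma$ is injective and $D\gamma(x)$ is injective for every $x$;

(ii) for all $l\ne k$ and all $x_{-l}$, we have $\nu_l(x)\notin\operatorname{span}\{\nu_k(x)\}$ for $x_l$ in a dense subset of $[0,1]$.

Part (i) says that different characteristics produce different paths. Part (ii) says that no two characteristics bend the set of paths in the same direction.

**Proposition 2.1.** *Given (i), either of the following implies (ii).*

*(a) The $2d$ vectors $\dot\gamma_l(x_l),\ddot\gamma_l(x_l)$ are linearly independent at every $x$.*

*(b) For every $l$, the values of $\dot\gamma_l$ on any nondegenerate interval span at least $d+2$ dimensions.*

*Proof.* Part (a) is immediate. For (b), fix $k\neq l$ and $x_{-l}$. Let $E$ be the span of $\ddot\gamma_k(x_k)$ and the $\dot\gamma_j(x_j)$ with $j\ne l$, so that $\dim E\le d$. Let $b(s)$ be the component of $\dot\gamma_l(s)$ orthogonal to $E$.

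If (ii) fails on an interval, then $\dot b(s)\in\operatorname{span}\{b(s)\}$ there. By (b), $b\neq0$ on a subinterval, and on it $b/\|b\|$ is constant. Hence $\dot\gamma_l$ spans at most $d+1$ dimensions there, a contradiction. ∎

Condition (a) is the scalar case of the sufficient nonlinearity condition of Lachapelle et al. (2023).

If the loading functions are constant, then $H=\mathbb R^R$ and regularity requires $R\ge d+2$. With time variation one factor is enough. For example,

$$
g(z,x)=1+\sum_{l=1}^d\{x_l\cos(2\pi lz)+x_l^2\sin(2\pi lz)\} \tag{2.2}
$$

gives a map $x\mapsto g(\cdot,x)\in L^2[0,1]$ that satisfies (i) and (a).

## 3. Estimation

For $n,m\le T/2$, we use two disjoint sets of dates,

$$
\mathcal T_1=\{T-1,T-3,\dots,T-2n+1\},\qquad \mathcal T_2=\{T,T-2,\dots,T-2m+2\}.
$$

The corresponding return matrices $Y_1$ and $Y_2$ are $N\times n$ and $N\times m$. The first estimates the characteristics and the second the loadings.

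### 3.1. Estimator of the Characteristics

The estimator has three fixed tuning constants: a smoothness bound $L$, a small number $\tau$, and a dimension $p$.

Let $\mathcal A_L$ be the class of additive maps $\psi=\sum_l\psi_l:Q\to\mathbb R^p$ such that $\psi_l(0),\dot\psi_l(0),\ddot\psi_l(0)$ have norm at most $L$ and $\ddot\psi_l$ is $L$-Lipschitz. Let $\mathcal S_M\subset\mathcal A_L$ consist of the cubic splines on $M$ equal intervals. Such a spline is parametrized by its initial values and its third derivatives on the intervals, each of norm at most $L$.

Curves are extended linearly outside $[0,1]$, and $Q_\tau=[-\tau,1+\tau]^d$. For an array $x\in(\mathbb R^d)^N$, let $\operatorname{rk}(x)$ be its coordinatewise ranks divided by $N$, with ties broken by index.

**Step 1 (compression).** Let the $n\times p$ matrix $W$ contain the leading $p$ right singular vectors of $Y_1$. Let $z_i'$ be row $i$ of $Y_1W/\sqrt n$.

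**Step 2 (pilot).** Put $M=\lceil\sqrt{\log N}\rceil$. Consider the splines in $\mathcal S_M$ whose parameters lie in $M^{-1}\mathbb Z^p$ and which satisfy $\|\psi(x)-\psi(\tilde x)\|\ge\|x-\tilde x\|/L$ on the grid $Q\cap N^{-1}\mathbb Z^d$. Minimize $\|z-\psi(x)\|_N$ over these splines and over grid points $x_1,\dots,x_N$. Call the solution $(\psi^{(0)},x^{(0)})$, and set

$$
q^{(0)}=\operatorname{rk}(x^{(0)}),\qquad \widehat\Pi_i=\Pi^{\psi^{(0)}}_{x_i^{(0)}}.
$$

If no spline qualifies, the output of the estimator is arbitrary.

**Step 3 (refinement).** Given $q^{(j)}$, let $\psi^{(j+1)}\in\mathcal S_N$ minimize, to within $1/N$,

$$
\big\|\big(\widehat\Pi_i\{z_i-\psi(q_i^{(j)})\}\big)_{i\le N}\big\|_N+\tau\,\|z-\psi(q^{(j)})\|_N. \tag{3.1}
$$

Let $x_i^{(j+1)}$ minimize $\|z_i-\psi^{(j+1)}(x)\|$ over $Q_\tau\cap N^{-1}\mathbb Z^d$, and put $q^{(j+1)}=\operatorname{rk}(x^{(j+1)})$. The estimator is $\widehat X=q^{(\lceil\log N\rceil)}$.

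Step 2 examines at most $(2LM+1)^{pd(M+3)}=N^{o(1)}$ splines, and for each of them the search separates across assets. Problem (3.1) is a second-order cone program with $O(N)$ variables. The procedure therefore takes polynomial time for fixed $d,L,\tau,p$.

Alternating between fitting and projection follows Hastie and Stuetzle (1989). The first term of (3.1) is the point-to-plane distance of Chen and Medioni (1992). An error in $q_i$ moves $\psi(q_i)$ mainly along the fitted surface, so this term is nearly insensitive to it.

### 3.2. Estimator of the Loadings and the Covariance Matrix

Sort the assets into $J$ groups on each recovered characteristic. Let $\widehat P$ be the projection on the span of the $dJ$ vectors

$$
\big(1\{(j-1)/J<\widehat X_{il}\le j/J\}\big)_{i\le N},\qquad j\le J,\ l\le d.
$$

Let $\widehat G$ contain the leading $R$ left singular vectors of $\widehat PY_2/\sqrt m$, multiplied by their singular values. This is local PPCA with a one-sided uniform kernel and $\widehat X$ in place of $X$. Given a symmetric estimator $\widehat\Sigma_u$ of the error covariance matrix, put $\widehat\Sigma_y=\widehat G\widehat G'+\widehat\Sigma_u$.

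## 4. Assumptions and Asymptotic Properties

Throughout, $N,n\to\infty$ and

$$
\delta=N^{-1/2}+n^{-1/2}.
$$

### 4.1. Estimator of the Characteristics

**Assumption 4.1 (Characteristics).** The $X_i$ are i.i.d., with uniform marginals and a density between $c$ and $C$ on $Q$. All $X_{it}$ lie in $Q$, and $\|X_{it}-X_{i,t-1}\|\le v$, where $v\le Cn^{-3/2}$.

**Assumption 4.2 (Smoothness).** The $g_{lt}$ are nonrandom $C^3$ functions whose derivatives of orders zero to three are bounded by $C$.

**Assumption 4.3 (Factors and Errors).** The $f_t$ are independent and centered, with $E\|f_t\|^4\le C$ and covariance matrices $\Sigma_{f_t}\succeq cI$. The $u_t$ are independent over time and jointly independent of the factors and characteristics. They satisfy $E\exp(a'u_t)\le\exp(C\|a\|^2)$ for all $a\in\mathbb R^N$.

**Assumption 4.4 (Variation).** There is a fixed regular map $\gamma$ such that, for all $x,\tilde x\in Q$,

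$$
\frac1n\sum_{t\in\mathcal T_1}g_t(x)'\Sigma_{f_t}g_t(\tilde x)\to\langle\gamma(x),\gamma(\tilde x)\rangle.
$$

The errors may be heteroskedastic and cross-sectionally correlated, with no sparsity. So far, $g_t$ need not be smooth in $t$.

**Theorem 4.1.** *Suppose that Assumptions 4.1–4.4 hold. Choose $L$ sufficiently large, then $\tau$ sufficiently small, and then $p$ sufficiently large, depending only on $\gamma$, $d$, $R$ and the constants in the assumptions. Then*

$$
\ell(\widehat X,X)=O_p(\delta).
$$

*In particular, if the assumptions hold with $n\asymp\min(T,v^{-2/3})$, the rate is $N^{-1/2}+T^{-1/2}+v^{1/3}$.*

Identification rests on second derivatives of unknown functions, yet the rate contains no cost of estimating them. The reason is Lemma A.2, which bounds the mixing of characteristics by the error of fit in the same $L^2$ norm.

### 4.2. Estimator of the Loadings and the Covariance Matrix

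**Assumption 4.5 (Loadings).** $\|g_t-g_{t-1}\|_\infty\le w$ for all $t$, and $E[g_T(X_i)g_T(X_i)']\succeq cI$.

Let $P_A$ denote the projection on the column space of $A$. Put $\Sigma_u=\operatorname{Var}(u_T)$ and $\Sigma_y=G\Sigma_{f_T}G'+\Sigma_u$.

**Theorem 4.2.** *Suppose that the conditions of Theorem 4.1 and Assumption 4.5 hold, and that $m\to\infty$.*

*(i) We have $\|P_{\widehat G}-P_G\|_2=O_p(b_{NT})$, where*

$$
b_{NT}=\delta+\frac1J+m(v+w)+\sqrt{\frac J{Nm}}.
$$

*(ii) If $w=o(\delta)$ and $w=O(N\delta^4)$, then $J=\lceil1/\delta\rceil$ and $m=\lceil\min(\delta/w,1/\delta)\rceil$ give $b_{NT}=O(\delta)$.*

*(iii) Suppose that $\Sigma_u\succeq cI$, $\|\widehat\Sigma_u-\Sigma_u\|_2=O_p(e_{NT})$ and $b_{NT}+e_{NT}\to0$. Then*

$$
\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|_2=O_p(b_{NT}+e_{NT}).
$$

### 4.3. Lower Bounds

The upper bounds hold along every sequence of designs satisfying the assumptions. They are therefore uniform over classes with common constants, a common $\gamma$, and uniform convergence in Assumption 4.4. The next theorem shows that the rate in Theorem 4.1 is minimax in this sense.

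**Theorem 4.3.** *Let $n\asymp\min(T,v^{-2/3})$. Take any loading functions and factors satisfying Assumptions 4.2–4.4, with $u_t\sim\mathcal N(0,I_N)$. There are three sequences of designs that satisfy Assumptions 4.1–4.4, with the same $\gamma$ and possibly larger constants, and have the following properties.*

*(i) For some $c>0$, every estimator $\widetilde X$ satisfies*

$$
\liminf\ \max_{\text{designs}}P\{\ell(\widetilde X,X)\ge c\delta\}\ge1/4.
$$

*(ii) Suppose also that Assumption 4.5 holds and $\int_0^1\|\dot g_{1T}\|^2$ is bounded away from zero. Then, for some $c>0$, every estimated rank-$R$ orthogonal projection $\widetilde P$ satisfies, in the first design,*

$$
\liminf P\{\|\widetilde P-P_G\|_2\ge cn^{-1/2}\}\ge1/36.
$$

Under these conditions, the rate in Theorem 4.2(ii) is also minimax when $N\ge n$.

### 4.4. Comparison of the Estimators

The proof of Theorem 4.2(i) also applies with no projection, and with the true $X$. It gives the following bounds for the loading space.

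| Estimator | Error bound |
|---|---|
| Local PCA | $N^{-1/2}+m(v+w)+m^{-1/2}$ |
| Local PPCA, observed characteristics | $N^{-1/2}+m(v+w)+J^{-1}+\sqrt{J/(Nm)}$ |
| Local PPCA, recovered characteristics | the preceding bound plus $n^{-1/2}$ |

The first bound is at best of order $(v+w)^{1/3}$. Three cases illustrate the comparison. In each, let $N\ge T$, let $\Sigma_{f_t}=I$, and let $g(z,x)$ be smooth and additive in $x$.

*Nearly constant characteristics.* Let $g_t=g(t/T,\cdot)$, $v=O(T^{-3/2})$ and $n=\lfloor T/2\rfloor$. Assumption 4.4 holds if $x\mapsto g(\cdot,x)\in L^2([0,1];\mathbb R^R)$ is regular. The current loading space is then estimated at the rate $T^{-1/2}$, as if it were constant. The local PCA bound is $T^{-1/3}$.

*Rapidly changing loadings.* Let $v=1/T$ and $n\asymp T^{2/3}$, so that the characteristics may change completely over the sample. Let $g_t=g(wt,\cdot)$, where $g$ is periodic in time with a regular path map, as in (2.2), and $T^{-2/3}\ll w\ll T^{-1/3}$. Our rate is $T^{-1/3}$ throughout this range. The local PCA bound $w^{1/3}$ deteriorates toward $T^{-1/9}$.

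*A common time scale.* Let $g_t=g(t/T,\cdot)$, $v=1/T$ and $n\asymp T^{2/3}$. Now $\gamma=g(1,\cdot)$, whose regularity requires $R\ge d+2$. When it holds, the characteristics are recovered at the rate $T^{-1/3}$, and the loading bound matches that of local PCA. Our theorems do not cover this case with $R<d+2$.

## 5. Conclusion

When the loading paths are regular, returns determine the characteristics of an additive time-varying factor model, and a polynomial-time procedure recovers them at the optimal rate. Changing loading functions can supply the required regularity even with one factor. The rapid change that makes characteristics valuable for estimating loadings can therefore also make them recoverable.

The results are theoretical. The grid searches were chosen for simple proofs rather than practical speed, and the recovered characteristics carry no economic labels. Data-driven choices of $d$, the windows and the tuning constants remain open.

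## Appendix A: Technical Lemmas

We enlarge $H$ if necessary so that it is infinite-dimensional. Let $\mathcal G_L$ contain the $\psi\in\mathcal A_L$ with $\|\psi(x)-\psi(\tilde x)\|\ge\|x-\tilde x\|/(2L)$ on $Q$. We use the same notation for $H$-valued maps. A regular $\gamma$ is bi-Lipschitz by compactness.

We use three elementary facts.

**(F1)** Let $U$ contain $k$ of the error vectors as columns, and let $P$ be an independent orthogonal projection of rank at most $r$. Then $\|PU\|_2=O_p(\sqrt r+\sqrt k)$. Indeed, $a'Ub$ is uniformly sub-Gaussian for unit vectors $a,b$, and a union bound over $1/4$-nets of sizes $9^r$ and $9^k$ applies.

**(F2)** For maps on a cube with bounded, uniformly Lipschitz first derivatives, $\|\eta\|_{C^1}\le C\|\eta\|_\infty^{1/2}$ when $\|\eta\|_\infty\le C$. This follows by comparing derivatives with difference quotients. For additive maps with bounded supremum and Lipschitz constant,

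$$
\|\eta\|_\infty\le C\|\eta\|_Q^{2/3}.
$$

To see this, split $\eta$ into its mean and its centered components, which are orthogonal. A component with supremum $b$ has norm at least $b/2$ on an interval of length $cb$. Neither inequality depends on the dimension of the range.

**(F3)** For each $A,\epsilon>0$ there is $\epsilon'>0$ such that, w.p.a.1, every $A$-Lipschitz map with $\|\eta(X)\|_N\le\epsilon'$ has $\|\eta\|_\infty\le\epsilon$. This holds because each cell of a fixed fine grid contains a fraction of the $X_i$ bounded away from zero.

The first lemma uses the mixed-derivative calculation of Lachapelle et al. (2023), followed by Jennrich's simultaneous diagonalization argument (Harshman, 1970).

**Lemma A.1.** *Let $\gamma$ be regular, let $O\subset\mathbb R^d$ be open and connected, and let $\kappa:O\to(0,1)^d$ be $C^2$ with invertible derivative. If all mixed second derivatives of $\gamma\circ\kappa$ vanish, then $D\kappa$ is a diagonal matrix times a fixed permutation matrix.*

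*Proof.* By Definition 2.1(ii), the $\nu_l$ are pairwise linearly independent on a dense open set. Its preimage under the open map $\kappa$ is dense in $O$. At a point of this preimage put $K=D\kappa$. Applying $\Pi^\gamma$ to the mixed derivatives gives

$$
\sum_l\nu_lK_{la}K_{lb}=0\qquad(a\ne b).
$$

Choose $\alpha,\beta\in H$ such that all $\langle\alpha,\nu_l\rangle$ are nonzero and the ratios $\langle\beta,\nu_l\rangle/\langle\alpha,\nu_l\rangle$ are distinct. Let $A=\operatorname{diag}\langle\alpha,\nu_l\rangle$ and $B=\operatorname{diag}\langle\beta,\nu_l\rangle$.

Both $K'AK$ and $K'BK$ are diagonal, hence so is $K^{-1}A^{-1}BK$. Since $A^{-1}B$ has distinct diagonal entries, each column of $K$ is a multiple of a coordinate vector. Continuity extends this to $O$. Invertibility and connectedness make the permutation constant. ∎

For $a\in L^2(Q;\mathbb R^d)$, define $\bar a$ by $\bar a_l(x_l)=\int a_l\,dx_{-l}$. The next lemma is an analogue of Korn's inequality in elasticity, and its last step is the usual compactness argument.

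**Lemma A.2.** *If $\gamma$ is regular, there is $C$ such that, for all $a\in L^2(Q;\mathbb R^d)$ and all additive $\eta\in L^2(Q;H)$,*

$$
\|a-\bar a\|_Q\le C\|D\gamma\,a-\eta\|_Q. \tag{A.1}
$$

*The inequality holds with constant $2C$ for every additive map sufficiently close to $\gamma$ in $C^1$.*

*Proof.* Since $D\gamma\,\bar a$ is additive, we may assume that $\bar a=0$. The same reduction applies to a nearby additive map, so the last claim follows from the triangle inequality. We may also take $\eta$ to be the orthogonal projection of $D\gamma\,a$ on the closed subspace of additive maps. Its components can be chosen as

$$
\eta_l=\int D\gamma\,a\,dx_{-l}-\Big(1-\frac1d\Big)\int D\gamma\,a\,dx,\qquad\text{so that}\quad\int\eta_l=\frac1d\int D\gamma\,a\,dx.
$$

*Step 1: an invertible operator.* Let $T_l(s)$ be the projection on $\dot\gamma_l(s)$. With $x_l=s$, put

$$
M_l(s)=T_l(s)+\int\Pi^\gamma_x\,dx_{-l}.
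$$

This is a nonnegative operator equal to the identity plus a compact operator.

Suppose that $M_l(s)h=0$. Then $h\perp\dot\gamma_l(s)$, and $h=\sum_k\beta_k(x_{-l})\dot\gamma_k(x_k)$ for all $x_{-l}$, with $C^1$ coefficients. Differentiating in $x_k$ for $k\ne l$ and applying $\Pi_x^\gamma$ gives $\beta_k\nu_k=0$. Definition 2.1(ii) forces $\beta_k=0$, and hence $h=0$.

By the Fredholm alternative, $M_l(s)$ is invertible. Its inverse is $C^2$ in $s$ and uniformly bounded.

*Step 2: an integral identity.* Write $\eta_l=b_l\dot\gamma_l+\eta_l^\perp$ with $\eta_l^\perp\perp\dot\gamma_l$. Integrating $\Pi_x^\gamma\eta(x)$ over $x_{-l}$ gives

$$
M_l\eta_l^\perp=\int\Pi_x^\gamma\eta\,dx_{-l}-\sum_{k\ne l}\int\eta_k+\sum_{k\ne l}\int(I-\Pi_x^\gamma)\eta_k(x_k)\,dx_{-l}. \tag{A.2}
$$

*Step 3: the kernel is trivial.* Suppose that $D\gamma\,a=\eta$. The first term on the right of (A.2) vanishes, and the others are $C^2$ in $x_l$. Thus $\eta_l^\perp$ is $C^2$. The function $\tilde a=a-b$ solves $D\gamma\,\tilde a=\sum_l\eta_l^\perp$, so it is also $C^2$.

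Apply $\Pi_x^\gamma\partial_k\partial_l$ to this equation, with $k\neq l$:

$$
(\partial_k\tilde a_l)\nu_l+(\partial_l\tilde a_k)\nu_k=0.
$$

By Definition 2.1(ii), $\partial_k\tilde a_l=0$ on a dense set, and hence everywhere. So $a_l$ depends only on $x_l$, and $a=\bar a=0$.

*Step 4: compactness.* If (A.1) fails, there are $a^j$ with $\|a^j\|_Q=1$, $\bar a^j=0$ and $\|D\gamma\,a^j-\eta^j\|_Q\to0$. By Step 3, every weak limit point of $a^j$ is zero. Hence $a^j$ and the $\eta_l^j$ converge weakly to zero.

The first term on the right of (A.2) tends to zero in $L^2$ because $\Pi^\gamma D\gamma=0$. The second tends to zero because $a\mapsto\int D\gamma\,a$ is a Hilbert–Schmidt operator. The third is also given by Hilbert–Schmidt operators, since $I-\Pi_x^\gamma$ is a projection of rank $d$. Therefore $\eta_l^{j\perp}\to0$ in $L^2$.

It follows that $D\gamma(a^j-b^j)\to0$, and so $a^j-b^j\to0$. Integrating coordinate $l$ over $x_{-l}$ gives $b^j\to0$. Thus $a^j\to0$, a contradiction. ∎

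**Lemma A.3.** *Let $\gamma$ be regular and fix $L$. For each $\epsilon>0$ there is $\epsilon'>0$ with the following property. If an $H$-valued $\psi\in\mathcal G_L$ has $\sup_x\operatorname{dist}(\gamma(x),\psi(Q))\le\epsilon'$, then there is $h=\phi\circ\sigma:Q\to Q$ such that*

$$
\|\psi\circ h-\gamma\|_\infty\le\epsilon,\qquad\sup_x\|\Pi^\psi_{h(x)}-\Pi_x^\gamma\|_2\le\epsilon.
$$

*Here $\sigma$ is a symmetry of $Q$, and $\phi(x)=(\phi_l(x_l))_{l\le d}$. The difference quotients of each $\phi_l$ lie in $[1/C,C]$, with $C$ independent of $\epsilon$.*

*Proof.* Take any sequence $\psi_j$ for which the supremum distance $\epsilon_j$ tends to zero. It suffices to prove the conclusion eventually along a subsequence.

Choose $h_j(x)\in Q$ with $\|\psi_j(h_j(x))-\gamma(x)\|\le\epsilon_j$. Then

$$
\|x-\tilde x\|/C-C\epsilon_j\le\|h_j(x)-h_j(\tilde x)\|\le C\|x-\tilde x\|+C\epsilon_j.
$$

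By the Arzelà–Ascoli diagonal argument, a subsequence converges uniformly to a bi-Lipschitz map $h$, and $\psi_j\circ h\to\gamma$ uniformly. By invariance of domain, $O=h((0,1)^d)$ is open and connected. Put $\kappa=h^{-1}$.

Apply (F2) to the differences $\psi_j-\psi_{j'}$, and then to their derivatives. This shows that $\psi_j\to\gamma\circ\kappa$ in $C^2$ on compact cubes in $O$. So $\gamma\circ\kappa$ is $C^2$ with vanishing mixed derivatives. Since $\gamma$ is an immersion and $\kappa$ is continuous, the inverse function theorem shows that $\kappa$ is $C^2$. Its derivative is invertible because it is bi-Lipschitz. Lemma A.1 and the convexity of $Q$ now give the stated form of $h$.

The maps $D\psi_j\circ h$ are uniformly Lipschitz, so they converge uniformly on all of $Q$. At each $x$, the limit has singular values at least $1/(2L)$ and is annihilated by $\Pi_x^\gamma$. Its range is therefore that of $D\gamma(x)$, and the projections converge uniformly. ∎

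Let $D_N$ be the largest Kolmogorov distance between the empirical distribution of a coordinate of $X$ and the uniform distribution. The Dvoretzky–Kiefer–Wolfowitz inequality gives $D_N=O_p(N^{-1/2})$.

**Lemma A.4.** *Almost surely, every $a\in(\mathbb R^d)^N$ satisfies*

*(i) $\|\operatorname{rk}(a)-X\|_N\le C(\|a-X\|_N+D_N)$;*

*(ii) $\|\operatorname{rk}(a)_i-X_i\|\le\|a_i-X_i\|+C(\|a-X\|_N^{2/3}+D_N)$ for all $i$.*

*Proof.* It suffices to treat one coordinate. Sorting two sequences does not increase their Euclidean distance, and $|X_{(j)}-j/N|\le D_N$. Thus $\|\operatorname{rk}(a)-a\|_N\le\|a-X\|_N+D_N$, which gives (i).

For (ii), put $s=\|a-X\|_N^{2/3}$. At most a fraction $s$ of the indices have $|a_j-X_j|>s$. Counting the $a_j$ below $a_i$ shows that $\operatorname{rk}(a)_i$ is within $2s+D_N$ of the truncation of $a_i$ to $[0,1]$. Truncation does not increase the distance to $X_i$. ∎

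**Lemma A.5.** *Fix $p,L,A$. There is $C_p\ge1$ such that the following holds w.p.a.1. For all additive $\eta:Q\to\mathbb R^p$ with supremum and Lipschitz constant at most $A$, and all $\psi\in\mathcal G_L$, both $F=\|\eta\|$ and $F=\|\Pi^\psi\eta\|$ satisfy*

$$
\big|\|F(X)\|_N-\|F\|_{L^2(P)}\big|\le C_p\big(N^{-1/2}+N^{-1/8}\|\eta\|_Q\big),
$$

*where $P$ is the law of $X_i$.*

*Proof.* These functions depend in a Lipschitz way on finitely many bounded Lipschitz functions of one variable, namely the coordinates of $\eta_l$ and $\dot\psi_l$. Their class therefore has an $N^{-1/2}$-net in supremum norm of size $\exp(C_p\sqrt N)$.

For a fixed $F\ge0$, Bernstein's inequality applied to $F^2$ gives

$$
\big|\|F(X)\|_N-\|F\|_{L^2(P)}\big|\le3\|F\|_\infty\sqrt{t/N}
$$

with probability at least $1-2e^{-t}$. Take a union bound over the net with $t=2C_p\sqrt N$. After enlarging $C_p$, this bounds the deviation for every $F$ by $C_p(N^{-1/2}+\|\eta\|_\infty N^{-1/4})$. Finish with (F2) and Young's inequality,

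$$
\|\eta\|_Q^{2/3}N^{-1/4}\le N^{-1/8}\|\eta\|_Q+N^{-1/2}.\qquad∎
$$

Define

$$
\gamma^n(x)=n^{-1/2}\big(g_t(x)'f_t\big)_{t\in\mathcal T_1},\qquad\gamma^\circ=W'\gamma^n,\qquad\xi_i=z_i-\gamma^\circ(X_i).
$$

The map $\gamma^\circ$ is exactly additive, whatever $W$ is. This is why a fixed $p$ adds no truncation bias to the rate.

**Lemma A.6.** *Under Assumptions 4.1–4.4, $\|\xi\|_N=O_p(\delta)$ for each fixed $p$. W.p.a.1, the derivatives of $\gamma_l^\circ$ of orders zero to three are bounded by a constant $L_0$ independent of $p$. For each $\epsilon>0$ and all sufficiently large fixed $p$, there is w.p.a.1 a linear isometry $\mathcal I:\mathbb R^p\to H$ with $\|\mathcal I\gamma^\circ-\gamma\|_{C^1}\le\epsilon$.*

*Proof.* W.p.a.1, $n^{-1}\sum_{\mathcal T_1}\|f_t\|^2\le C$. This gives the derivative bounds for $\gamma^n$ and $\gamma^\circ$.

Write $Y_1/\sqrt n=\Gamma+E$, where $\Gamma$ has rows $\gamma^n(X_i)'$. On $\mathcal T_1$ we have $\|X_{it}-X_i\|\le2nv\le Cn^{-1/2}$. Together with (F1), this gives $\|E\|_2=O_p(\sqrt N\delta)$. Hence $\|\xi\|_N\le\sqrt{p/N}\,\|E\|_2=O_p(\delta)$.

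Approximating each $\gamma_l^n$ by a step function with $\lfloor p/d\rfloor$ steps shows that $\Gamma$ is within $C\sqrt N/p$ of a matrix of rank at most $p$, in Frobenius norm. Let $W_0$ contain the leading $p$ right singular vectors of $\Gamma$. The optimality of $W$ gives $\|\Gamma W\|\ge\|\Gamma W_0\|-2\sqrt p\,\|E\|_2$, so

$$
N^{-1}\|\Gamma(I-WW')\|^2\le C/p^2+o_p(1).
$$

By (F3), $\|(I-WW')\gamma^n\|_\infty$ is arbitrarily small w.p.a.1 when $p$ is large.

By Chebyshev's inequality and Assumption 4.4, $\langle\gamma^n(x),\gamma^n(\tilde x)\rangle$ converges in probability to $\langle\gamma(x),\gamma(\tilde x)\rangle$. The Lipschitz bounds make the convergence uniform. Thus, for large $p$, the inner products of $\gamma^\circ$ are uniformly as close as we wish to those of $\gamma$, w.p.a.1.

Fix a fine finite net of $Q$. Let $A$ and $A_\circ$ have as columns the values of $\gamma$ and $\gamma^\circ$ on this net. Write $A=V(A^*A)^{1/2}$ with $V$ an isometry. The map

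$$
A_\circ a\mapsto V(A_\circ'A_\circ)^{1/2}a
$$

is an isometry on the range of $A_\circ$, and it extends to an isometry $\mathcal I$ on $\mathbb R^p$. By continuity of the matrix square root, $\mathcal I\gamma^\circ$ is close to $\gamma$ on the net when $p$ is large. The Lipschitz bounds and (F2) give closeness in $C^1$. ∎

## Appendix B: Proofs of the Theorems

### B.1. Proof of Theorem 4.1

Take $L\ge L_0$ so large that $\|\gamma(x)-\gamma(\tilde x)\|\ge4\|x-\tilde x\|/L$. In this proof, $C$ may depend on $L$ but not on $\tau$ or $p$.

We work on the events of Lemmas A.5 and A.6. For large $p$, the map $\gamma^\circ$ belongs to $\mathcal A_L$, has lower Lipschitz constant at least $2/L$, and satisfies (A.1). Write $\Pi^\circ=\Pi^{\gamma^\circ}$ and

$$
\rho=\|\xi\|_N+D_N+C_pN^{-1/2}=O_p(\delta).
$$

These properties hold simultaneously for the finitely many relabelings $(\sigma X,\gamma^\circ\circ\sigma^{-1})$. Step 2 below selects one of them.

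Call an array $q\in Q^N$ *good* if

$$
\|q-X\|_N\le\epsilon_1,\qquad\|q_i-X_i\|\le\tau^2+C_1\|\xi_i\|\quad\text{for all }i.
$$

Here $C_1$ is a large constant depending only on $\gamma$, $d$ and $L$, and $\epsilon_1$ will be chosen after $\tau$. Suppose for now that

$$
\|\widehat\Pi_i-\Pi^\circ_{X_i}\|_2\le\tau^2+C_1\|\xi_i\|\quad\text{for all }i. \tag{B.1}
$$

**Step 1: each refinement is a contraction.** Let $q$ be good and put $e=\|q-X\|_N$. Let $\psi,x^+,q^+$ be the output of one refinement, and put $\eta=\psi-\gamma^\circ$.

*The fitted map.* Since $\Pi^\circ_{X_i}D\gamma^\circ(X_i)=0$, Taylor's theorem, goodness and (B.1) give

$$
\|\widehat\Pi_i\{z_i-\gamma^\circ(q_i)\}\|\le C(\tau^2\|q_i-X_i\|+\|\xi_i\|).
$$

The objective (3.1) at $\gamma^\circ$ is therefore at most $C(\tau e+\rho)$. Interpolating each $\ddot\gamma_l^\circ$ linearly gives an element of $\mathcal S_N$ within $C/N$ of $\gamma^\circ$, so the same bound holds at $\psi$. By the triangle inequality,

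$$
\big\|(\widehat\Pi_i\eta(q_i))_i\big\|_N+\tau\|\eta(q)\|_N\le C(\tau e+\rho). \tag{B.2}
$$

The map $\eta$ is $C$-Lipschitz. Thus (B.2), Lemma A.5 and the density bounds give

$$
\|\eta(X)\|_N+\|\eta\|_Q\le C(e+\rho/\tau). \tag{B.3}
$$

By (F2),

$$
\|\eta\|_{C^1}\le\omega:=C(\epsilon_1+\rho/\tau)^{1/3}.
$$

By choosing $\epsilon_1$ small, we can make $\omega$ as small as we wish relative to $\tau$, w.p.a.1. In particular, $\omega\le\tau$.

Replace $q_i$ by $X_i$ and $\widehat\Pi_i$ by $\Pi^\circ_{X_i}$ in (B.2). This yields

$$
\|(\Pi^\circ\eta)(X)\|_N\le C(\tau e+\rho)+\omega e+\tau^2\|\eta(X)\|_N\le C(\tau e+\rho).
$$

Once $C_pN^{-1/8}\le\tau$, Lemma A.5 and (B.3) imply

$$
\|\Pi^\circ\eta\|_Q\le C(\tau e+\rho). \tag{B.4}
$$

*A coordinatewise reparametrization.* Let $a=-(D\gamma^\circ)^+\eta$, where $+$ denotes the Moore–Penrose inverse. Then $\eta+D\gamma^\circ a=\Pi^\circ\eta$. Lemma A.2 and (B.4) give

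$$
\|a-\bar a\|_Q\le C(\tau e+\rho).
$$

The supremum and Lipschitz constant of $\bar a$ are at most $C\omega$, and $\|\bar a\|_Q\le C\|\eta\|_Q$. For small $\omega$, the map $\phi(x)=x+\bar a(x)$ therefore sends $Q$ into $Q_\tau$. It acts coordinatewise, with difference quotients in $[1/2,2]$.

The map $\Delta=\psi\circ\phi-\gamma^\circ$ is additive, bounded and $C$-Lipschitz. Taylor's theorem gives, pointwise,

$$
\|\Delta-\eta-D\gamma^\circ\bar a\|\le C\omega\|\bar a\|.
$$

Also $\eta+D\gamma^\circ\bar a=\Pi^\circ\eta-D\gamma^\circ(a-\bar a)$. Using (B.3) and (B.4), we obtain $\|\Delta\|_Q\le C(\tau e+\rho)$. Lemma A.5 then gives

$$
\|\Delta(X)\|_N\le C(\tau e+\rho). \tag{B.5}
$$

*The new ranks.* For small $\omega$, the map $\psi$ has lower Lipschitz constant at least $1/L$ on $Q$. Let $S:Q_\tau\to Q$ be the affine rescaling. The derivative of $\psi-\psi\circ S$ is at most $C\tau$ on $Q_\tau$. For small $\tau$, the lower Lipschitz constant of $\psi$ on $Q_\tau$ is therefore at least $1/(2L)$. By the definition of $x_i^+$,

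$$
\|x_i^+-x\|\le4L\|z_i-\psi(x)\|+C/N\qquad\text{for all }x\in Q_\tau. \tag{B.6}
$$

Taking $x=\phi(X_i)$ and using (B.5) gives $\|x^+-\phi(X)\|_N\le C(\tau e+\rho)$. Extend each $\phi_l$ to $\mathbb R$ with slope one. The arrays $x^+$ and $\phi^{-1}(x^+)$ have the same ranks, so Lemma A.4(i) gives

$$
\|q^+-X\|_N\le C_*(\tau e+\rho), \tag{B.7}
$$

with $C_*$ independent of $\tau$ and $p$. Taking $x=X_i$ in (B.6) and using Lemma A.4(ii) gives

$$
\|q_i^+-X_i\|\le4L\|\xi_i\|+C(\omega+\rho)^{2/3}.
$$

Take $C_1\ge4L$ and $\tau\le1/(2C_*)$. Then choose $\epsilon_1$ so small that, w.p.a.1, the last term is at most $\tau^2$ and the earlier requirements on $\omega$ hold. Since $C_*\rho\le\epsilon_1/2$ w.p.a.1, the array $q^+$ is good, and

$$
\|q^+-X\|_N\le e/2+C_*\rho.
$$

None of the events used depends on the iteration.

**Step 2: the pilot is good.** For large $N$, every spline admitted by the pilot belongs to $\mathcal G_L$. Indeed, the grid condition gives $\|\psi(x)-\psi(\tilde x)\|\ge\|x-\tilde x\|/L-C/N$ on $Q$. This settles segments of length at least $N^{-1/2}$. The difference quotient on a shorter segment is within $CN^{-1/2}$ of that on a nearby parallel segment of length $N^{-1/2}$.

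Interpolating $\ddot\gamma_l^\circ$ and rounding the parameters toward zero gives a spline within $o(1)$ of $\gamma^\circ$ in $C^1$. This spline is admitted, so the minimum in the pilot is $o_p(1)$. By (F3),

$$
\sup_x\operatorname{dist}\big(\gamma^\circ(x),\psi^{(0)}(Q)\big)=o_p(1).
$$

Fix $\epsilon>0$. For large $p$, Lemma A.6 allows us to apply Lemma A.3 to $\mathcal I\psi^{(0)}$. We obtain $h=\phi\circ\sigma$ such that

$$
\|\psi^{(0)}\circ h-\gamma^\circ\|_\infty+\sup_x\big\|\Pi^{\psi^{(0)}}_{h(x)}-\Pi_x^\circ\big\|_2\le C\epsilon.
$$

As in (B.6), $\|x_i^{(0)}-h(X_i)\|\le C(\|\xi_i\|+\epsilon+1/N)$.

Relabel by $\sigma$, and take $\epsilon$ sufficiently small relative to $\epsilon_1$ and $\tau$. Since $x\mapsto\Pi_x^{\psi^{(0)}}$ is $C$-Lipschitz, (B.1) holds w.p.a.1. Extend $\phi$ as before. Lemma A.4, applied to $\phi^{-1}(x^{(0)})$, shows that $q^{(0)}$ is good w.p.a.1.

**Step 3: conclusion.** By induction, w.p.a.1,

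$$
\ell(\widehat X,X)\le2^{-\lceil\log N\rceil}\epsilon_1+2C_*\rho=O_p(\delta).\qquad∎
$$

### B.2. Proof of Theorem 4.2

(i) Write $Y_2=GF'+\Xi+U$, where $F$ has rows $f_t'$ for $t\in\mathcal T_2$ and $U$ contains the errors. Assumptions 4.1, 4.2 and 4.5 give

$$
\|\Xi\|\le Cm(v+w)\sqrt N\,\|F\|,\qquad\|F\|=O_p(\sqrt m).
$$

Round each coordinate of $\widehat X_i$ up to a multiple of $1/J$, undo the optimal symmetry, and evaluate $g_T$. By additivity, the resulting matrix has its columns in the range of $\widehat P$. Hence

$$
\|(I-\widehat P)G\|\le C\sqrt N\{J^{-1}+\ell(\widehat X,X)\}.
$$

The projection $\widehat P$ depends only on $Y_1$, so it is independent of $U$. By (F1), $\|\widehat PU\|_2=O_p(\sqrt J+\sqrt m)$. Therefore $E=\widehat PY_2-GF'$ satisfies $\|E\|_2=O_p(\sqrt{Nm}\,b_{NT})$.

By Chebyshev's inequality, the $R$th singular value of $GF'$ is at least $c\sqrt{Nm}$ w.p.a.1. By Weyl's inequality, the $(R+1)$th singular value of $\widehat PY_2$ is at most $\|E\|_2$. Thus $\|(I-P_{\widehat G})GF'\|_2\le2\|E\|_2$. Whenever $\|E\|_2<c\sqrt{Nm}$, both projections have rank $R$, and

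$$
\|P_{\widehat G}-P_G\|_2=\|(I-P_{\widehat G})P_G\|_2\le\frac{2\|E\|_2}{c\sqrt{Nm}}.
$$

Otherwise this bound on $\|P_{\widehat G}-P_G\|_2$ is trivial.

(ii) The stated $m$ tends to infinity and is at most $\sqrt n+1$. We have $mw\le\delta+w$. Since $v\le C\delta^3$, we also have $mv=O(\delta^2)$. Finally,

$$
\frac J{Nm}\le C\max\Big(\frac w{N\delta^2},\frac1N\Big)=O(\delta^2).
$$

(iii) Write $G\Sigma_{f_T}G'=VDV'$ with $V'V=I_R$, and put $\Omega=\Sigma_u^{-1}$. The eigenvalues of $\Omega$ lie in $[c,C]$, and $D\succeq cNI$ w.p.a.1. The Woodbury identity gives

$$
\Sigma_y^{-1}=\Omega-\Omega V(V'\Omega V)^{-1}V'\Omega+O_p(N^{-1})
$$

in spectral norm. Since $b_{NT}+e_{NT}\to0$, Weyl's inequality gives the same expansion for $\widehat\Sigma_y^{-1}$.

The leading expression is Lipschitz in $(\Omega,V)$ and is unchanged by rotations of $V$. The two bases can be aligned so that $\|\widehat V-V\|_2\le\sqrt2\,\|P_{\widehat G}-P_G\|_2$. This proves (iii). ∎

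### B.3. Proof of Theorem 4.3

We use the methods of Assouad and Le Cam (see Tsybakov, 2009). In every design, $X_i$ is uniform on $Q$ and independent of the factors.

**Design 1.** Put $\theta=1/(2\lceil A\sqrt n\rceil)$ for a large constant $A$. Let $\zeta_i$ be uniform on the union of the intervals

$$
[(2j+\tfrac12)\theta,\ (2j+\tfrac32)\theta],\qquad0\le j<1/(2\theta).
$$

Let the $s_i$ be independent fair signs, and set

$$
X_{i1t}=\zeta_i+s_i\{\theta/2-v(T-t)\}_+.
$$

The other coordinates are independent, uniform and constant in time. Then $X_{iT}$ is uniform on $Q$, and Assumption 4.1 holds.

The sign $s_i$ affects at most $\min\{T,1+\theta/(2v)\}\le Cn$ dates. Condition on the factors, the $\zeta_i$ and the other coordinates. The two possible laws of row $i$ are Gaussian with identity covariance. On an event determined by the factors, with probability tending to one, the squared distance between their means is at most $Cn\theta^2\le1$. Their total variation distance is then at most $1/2$.

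The two laws thus share a mixture component of weight $1/2$. We can generate each row by tossing an independent fair coin and, on heads, drawing from this common component. Let $I$ be the set of heads. Given the returns and all other variables, the signs $(s_i)_{i\in I}$ remain independent and fair.

Fix a symmetry $\sigma$. For each $i\in I$, at least one value of $s_i$ gives $\|\widetilde X_i-\sigma X_i\|\ge\theta/2$. Hoeffding's inequality and a union bound over $\sigma$ show that, w.p.a.1, every $\sigma$ incurs this error for at least $N/5$ assets. Hence

$$
P\{\ell(\widetilde X,X)\ge cn^{-1/2}\}\to1. \tag{B.8}
$$

For (ii), row $i$ of $G$ is a term free of $s_i$ plus $s_ib_i'$, where

$$
b_i=\tfrac12\{g_{1T}(\zeta_i+\theta/2)-g_{1T}(\zeta_i-\theta/2)\}.
$$

We have $\|b_i\|\le C\theta$ and $E\|b_i\|^2=\tfrac14\theta^2\{\int\|\dot g_{1T}\|^2+o(1)\}$. So $\sum_{i\in I}\|b_i\|^2\ge cN\theta^2$ w.p.a.1.

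Let $Z=\|(I_N-\widetilde P)G\|^2$, and let $E_s$ average over $(s_i)_{i\in I}$. Since $\operatorname{tr}\widetilde P=R$, w.p.a.1,

$$
E_sZ\ge\sum_{i\in I}(1-\widetilde P_{ii})\|b_i\|^2\ge cN\theta^2.
$$

Every affine function $h$ of fair signs satisfies $E_sh^4\le9(E_sh^2)^2$. Minkowski's inequality then gives $E_sZ^2\le9(E_sZ)^2$. By the Paley–Zygmund inequality, $Z\ge E_sZ/2$ with conditional probability at least $1/36$. Since $Z\le CN\|\widetilde P-P_G\|_2^2$, part (ii) follows.

**Designs 2 and 3.** Let the characteristics be constant in time. For a small constant $a>0$, put

$$
\Phi(x)=\big(x_1+aN^{-1/2}\sin(2\pi x_1),\,x_2,\dots,x_d\big).
$$

Design 2 uses $g_t$ and Design 3 uses $g_t\circ\Phi$. Both satisfy the assumptions with the same $\gamma$.

Let $X^*=X$ in Design 2 and $X^*=\Phi(X)$ in Design 3. The conditional law of the returns given $X^*$ is the same in both designs. The densities of $X_i^*$ are $1$ and $1+O(aN^{-1/2})$, so the chi-squared divergence for $N$ assets is at most $e^{Ca^2}-1$. For small $a$, the two joint laws of $X^*$ and the returns are within $1/2$ in total variation.

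The respective targets are $X^*$ and $\Phi^{-1}(X^*)$. In Design 2, the law of large numbers gives $\ell(X^*,\Phi^{-1}(X^*))\ge2cN^{-1/2}$ w.p.a.1. Here we use that every nontrivial symmetry moves $X^*$ by an amount bounded away from zero.

Because $\ell$ satisfies the triangle inequality, no estimate is then at distance less than $cN^{-1/2}$ from both targets. The two probabilities of an error of at least $cN^{-1/2}$ therefore sum to at least $1/2-o(1)$. Together with (B.8), this proves (i). ∎

## References

Bai, J., Ng, S., 2002. Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bodelet, J., et al., 2020. Statistical quantile learning for large, nonlinear, and additive latent variable models. arXiv:2003.13119.

Chen, Q., Roussanov, N., Wang, X., 2021. Semiparametric conditional factor models in asset pricing. arXiv:2112.07121.

Chen, Y., Medioni, G., 1992. Object modelling by registration of multiple range images. *Image and Vision Computing* 10, 145–155.

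Connor, G., Hagmann, M., Linton, O., 2012. Efficient semiparametric estimation of the Fama–French model and extensions. *Econometrica* 80, 713–754.

Connor, G., Linton, O., 2007. Semiparametric estimation of a characteristic-based factor model of common stock returns. *Journal of Empirical Finance* 14, 694–717.

Fan, J., Liao, Y., Wang, W., 2016. Projected principal component analysis in factor models. *Annals of Statistics* 44, 219–254.

Feng, Y., 2023. Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243, revised 2026.

Harshman, R.A., 1970. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* 16, 1–84.

Hastie, T., Stuetzle, W., 1989. Principal curves. *Journal of the American Statistical Association* 84, 502–516.

Hyvärinen, A., Sasaki, H., Turner, R., 2019. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *Proceedings of AISTATS*.

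Jung, J., 2019. Estimating a large covariance matrix in time-varying factor models. arXiv:1910.11965.

Lachapelle, S., Mahajan, D., Mitliagkas, I., Lacoste-Julien, S., 2023. Additive decoders for latent variables identification and Cartesian-product extrapolation. *Advances in Neural Information Processing Systems* 36. arXiv:2307.02598.

Little, J.B., 1983. Translation manifolds and the converse of Abel's theorem. *Compositio Mathematica* 49, 147–171.

Su, L., Wang, X., 2017. On time-varying factor models: estimation and testing. *Journal of Econometrics* 198, 84–101.

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer.
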